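# Resonance in Robust EM-like Estimation of Zero-Inflated Poisson Regression Models: Lower Bounds for the Nonparametric Component

Claude

*Autonomous unpublished manuscript*

## Abstract

Llop, Bergesio and Yao fit the partially linear zero-inflated Poisson (PLZIP) model with an EM-like algorithm whose M step minimizes a kernel-weighted bounded loss. They prove uniform consistency with the E step held fixed, and they propose the same scheme for the doubly semiparametric model. This article gives lower bounds for the fixed points of the algorithm. We assume uncontaminated data, a uniform design, a smooth compactly supported kernel and a nonrandom bandwidth $h\to0$ with $nh/\log n\to\infty$. The linear coefficients are absent, known, or estimated at the root-$n$ rate.

For every sufficiently regular bounded deviance loss, there is an open set of doubly semiparametric models with constant nonparametric components in which each fixed point has uniform error at least of order $\min\{(nh^2)^{-1/2},(nh)^{-1/4}\}$. The same holds in the PLZIP model for losses with a small cutoff. On a periodic design the bound is attained when $nh^3/\log n\to\infty$ and $h$ stays away from explicit exceptional values. Near these models, no such bandwidth gives a worst-case rate better than $n^{-1/4}$ over twice differentiable functions, or $n^{-1/7}$ over Lipschitz functions. Finally, we exhibit PLZIP models in which no fixed point is uniformly consistent when $nh^{10/3}\to0$.

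## 1. Introduction

Counts with many zeros are commonly described by the zero-inflated Poisson model of [2], in which $y$ is a structural zero with probability $\pi$ and a Poisson variable with mean $\lambda$ otherwise. We consider the links
$$\log\lambda=\mathbf x^\top\beta+m(t),\qquad \operatorname{logit}\pi=\mathbf z^\top\gamma+g(t).$$
The case $g=0$ is the PLZIP model of [3], and the case of unknown $g$ is the doubly semiparametric model of [4]. Both articles use sieve maximum likelihood.

For resistance to outliers, [5] robustified the M step of the EM algorithm in the parametric model, and [6, 7] developed robust kernel estimators for generalized partially linear models. Recently, [1] combined these ideas for the PLZIP model and proposed extending the method to unknown $g$. The consistency results of [1] treat the parameter inside the E step as fixed. The algorithm, however, feeds its estimate back into the E step.

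At a fixed point, the equation for $m(\tau)$ therefore involves the neighboring values $m(t_i)$. It is not a local estimating equation in the sense of [8], for which the stochastic error has order $(nh)^{-1/2}$. The same coupling occurs in the likelihood-based smoothed EM algorithms of [9, 10]. Error bounds for EM and its robust variants usually rest on a contraction property [11, 12]. Slower rates are known in parametric models with singular information [13, 14].

The goal of this article is to show that the coupling can cost a power of $n$ on an open set of models, even though the corresponding parametric equations are nonsingular. With a bounded loss, the analogue of the fraction of missing information can exceed one, and the smoothed equation then resonates at one frequency. For example, at $h=n^{-1/5}$ the error is at least of order $n^{-3/10}$ instead of $n^{-2/5}$. We also show that the consistency theorem of [1] does not extend to the fixed points. The bounds do not depend on how a fixed point is computed or selected. We know of no earlier lower bound of this kind for a smoothed EM estimator.

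Two tools are borrowed from nonlinear analysis. The separation of critical frequencies, together with the fact that quadratic terms do not excite them, comes from normal forms and amplitude equations [16, 17]. The nonexistence proof adapts the test function method of [18].

Section 2 defines the estimators and Section 3 describes the resonance. Section 4 states the bounds, and Section 5 verifies their hypotheses for the deviance losses of [1]. The theorems are proved in the Appendix.

## 2. Robust estimators for the two models

Let $P_\lambda(y)$ be the Poisson probabilities, $u=\log\lambda$, and $d_y=\lambda-y+y\log(y/\lambda)$. The deviance losses of [1] are
$$\rho(y,u)=\phi(d_y)+G(\lambda),\tag{1}$$
where $\phi$ is bounded and nondecreasing with continuous derivative $\varphi$, and $G$ ensures Fisher consistency. Thus, with $Y$ Poisson,
$$\Psi(y,u)=\partial_u\rho(y,u)=E_\lambda f_Y-f_y,\qquad f_y=\varphi(d_y)(y-\lambda).$$

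Write $O=(y,\mathbf x,\mathbf z)$, $\alpha=(\beta,\gamma)$ and $\Lambda(v)=1/(1+e^{-v})$. For values $\eta=(m,g)$ and $\eta'=(m',g')$, define
$$w=\mathbf 1\{y=0\}\,\Lambda\big(\mathbf z^\top\gamma+g'+e^{\mathbf x^\top\beta+m'}\big),$$
$$\psi(O;\eta,\eta',\alpha)=\begin{pmatrix}(1-w)\,\Psi(y,\mathbf x^\top\beta+m)\,\omega_1(\mathbf x)\\ \{\Lambda(\mathbf z^\top\gamma+g)-w\}\,\omega_2(\mathbf z)\end{pmatrix}.$$
Here $w$ is the output of the E step, and $\omega_1,\omega_2$ are leverage weights. In the PLZIP model we set $g=g'=0$, write $\eta=m$ and keep only the first row.

**Definition 2.1.** Given an i.i.d. sample $(O_i,t_i)$, a pair $(\hat\alpha,\hat\eta)$ is a *solution* if
$$\sum_{i=1}^nK\Big(\frac{\tau-t_i}h\Big)\,\psi\big(O_i;\hat\eta(\tau),\hat\eta(t_i),\hat\alpha\big)=0\quad\text{for all }\tau.\tag{2}$$

The first row of (2) is the first-order condition for Step 3 of [1], so every fixed point of that algorithm is a solution. The second row is its counterpart for $g$. No regularity is required of $\hat\eta$.

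## 3. Resonance of the EM-like equations

Let $(\alpha_0,\eta_0)$ be the true parameter and fix a value $\eta_*$. Let $E_\eta$ denote expectation in the model with coefficients $\alpha_0$ and constant nonparametric component $\eta$. Evaluating at $(\eta_*,\eta_*,\alpha_0)$, put
$$\psi_*(O)=\psi,\qquad A=E_{\eta_*}\partial_\eta\psi,\qquad B=-E_{\eta_*}\partial_{\eta'}\psi .$$
Fisher consistency gives $E_\eta\psi(O;\eta,\eta,\alpha_0)=0$. Under the conditions of Section 4 we may differentiate this identity, which yields
$$E_\eta\psi_*=-(A-B)(\eta-\eta_*)+O(|\eta-\eta_*|^2).\tag{3}$$

In the variable $r=t/h$, the linearization of (2) is the operator
$$\mathcal L\delta=A\delta-B\,K*\delta .$$
Its Fourier multiplier is $A-\widehat K(\nu)B$, where $\widehat K(\nu)=\int K(r)\cos(\nu r)\,dr$. For the unweighted likelihood, $A^{-1}B$ is the fraction of missing information and has eigenvalues in $[0,1]$ [19]. A robust loss does not have this property.

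If $K$ is an even density on $[-1,1]$, then $\widehat K'<0$ on $(0,3]$ and
$$\kappa_K:=1\big/\sup_{\nu\ge3}\widehat K(\nu)\in(1,\infty].$$

**Definition 3.1.** The point $(\alpha_0,\eta_*)$ is *resonant* if $A^{-1}B$ has an eigenvalue $\kappa\in(1,\kappa_K)$ and its other eigenvalue, if there is one, lies in $(-1,1)$.

At a resonant point, let $e$ be a unit eigenvector for $\kappa$, and let $\nu_*$ be the unique positive solution of $\widehat K(\nu)=1/\kappa$. The determinant of the multiplier vanishes only at $\pm\nu_*$, and these zeros are simple. In particular, $A-B$ is invertible.

Informally, the noise has Fourier coefficients of size $n^{-1/2}$ on a grid with spacing of order $h$. The coefficient nearest to $\nu_*$ is divided by a number of order $h$. This produces a spurious wave of amplitude $(nh^2)^{-1/2}$, unless the nonlinear terms intervene first.

## 4. Asymptotic properties

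The following conditions are assumed throughout this section.

- **C1.** The variable $t$ is uniform on $[0,1]$. The vector $(\mathbf x,\mathbf z)$ is bounded and independent of $t$. The weights $\omega_1,\omega_2$ are bounded and have positive means.
- **C2.** $K$ is an even density, supported on $[-1,1]$, with a Lipschitz derivative.
- **C3.** The bandwidth is nonrandom, $h\to0$ and $nh/\log n\to\infty$.
- **C4.** Near $(\eta_*,\eta_*,\alpha_0)$, the function $\psi$ and its derivatives up to order three are continuous and bounded uniformly in $O$. The matrix $A$ is invertible.

Condition C3 is the bandwidth condition of [1]. As there, $\|\cdot\|_{0,\infty}$ is the supremum norm over a fixed compact set $\mathcal T_0$, which we take to be a nondegenerate interval in $(0,1)$. For a sequence $0\le a\to0$, put
$$\sigma=(nh)^{-1/2},\qquad \ell=\min\{h^{-1},\sigma^{-1},a^{-2/3}\},\qquad \varepsilon_n=\sigma\sqrt\ell+a\ell .$$

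**Theorem 4.1.** *Let $(\alpha_0,\eta_*)$ be resonant, and let $\eta_0(t)=\eta_*+a\cos(\nu_*t/h)\,e$ on $\mathcal T_0$. For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\epsilon$, every solution with $|\hat\alpha-\alpha_0|\le\sigma+a$ satisfies*
$$\|\hat\eta-\eta_0\|_{0,\infty}>c\,\varepsilon_n .$$
*In particular, if $\eta_0\equiv\eta_*$, the bound holds with $\varepsilon_n=\min\{(nh^2)^{-1/2},(nh)^{-1/4}\}$.*

The restriction on $\hat\alpha$, here and below, is void when there are no linear terms. It holds with probability tending to one for any root-$n$ consistent estimator.

**Corollary 4.1.** *Let $(\alpha_0,\eta_*)$ be resonant, let $0<s\le2$, and let $\mathcal H$ be a ball of any positive radius around the constant $\eta_*$ in the Hölder space of order $s$. Define*
$$\varrho(s)=\frac{s}{4s+3}\quad\text{if }s\le\tfrac32,\qquad \varrho(s)=\frac{s-1}{2s}\quad\text{if }s\ge\tfrac32 .$$
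*For every $\epsilon>0$ there is $c>0$ such that, for each large $n$, some $\eta_0\in\mathcal H$ has the following property. With probability at least $1-\epsilon$, every solution with $|\hat\alpha-\alpha_0|\le\sigma$ satisfies $\|\hat\eta-\eta_0\|_{0,\infty}>c\,n^{-\varrho(s)}$.*

**Proof of Corollary 4.1.** Take $a=c_1h^s$, with $c_1$ so small that $\eta_0\in\mathcal H$. If $\ell=1/h$ and $n$ is large, then $s\ge3/2$ and
$$\varepsilon_n=n^{-1/2}h^{-1}+c_1h^{s-1}\ge c\,n^{-(s-1)/(2s)}.$$
Otherwise $\varepsilon_n\ge\ell^{-1/2}=\max\{h^{1/2},(nh)^{-1/4},a^{1/3}\}$. The last two terms give the bound $c\,n^{-s/(4s+3)}$. The first two give $n^{-1/6}$, which suffices when $s\ge3/2$. ∎

The optimal exponent is $s/(2s+1)$, up to a logarithm in the rate [15]. It is reduced from $2/5$ to at most $1/4$ when $s=2$, and from $1/3$ to at most $1/7$ when $s=1$.

The next result shows that Theorem 4.1 is sharp for bandwidths slightly larger than $n^{-1/3}$, and that the loss of rate disappears when the eigenvalues are smaller than one in modulus.

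**Theorem 4.2.** *Suppose that the design is periodic, so that $\tau-t_i$ in (2) is computed modulo one. Let $\hat\alpha=\alpha_0$ and $\|\eta_0-\eta_*\|_\infty\le a$.*

*(a) Let $(\alpha_0,\eta_*)$ be resonant. Assume that $nh^3/\log n\to\infty$, $a=o(h^{3/2})$ and $\liminf|\sin(\nu_*/(2h))|>0$. Then a solution exists with probability tending to one, and it can be chosen with $\|\hat\eta-\eta_0\|_\infty=O_p(\varepsilon_n)$.*

*(b) If instead $A^{-1}B$ has spectral radius less than one, the same conclusion holds under C3 alone, with error $O_p(a+\sigma\sqrt{\log n})$.*

**Remark 4.1.** Replacing $\hat\eta(t_i)$ by $\hat\eta(\tau)$ in (2) replaces $(A,B)$ by $(A-B,0)$. The proof of (b) then applies at every resonant point. The slow rate is thus caused by sharing one E step among all the local M steps.

The last result concerns a function $m_0$ that reaches a level at which $\kappa=1$.

**Theorem 4.3.** *In the PLZIP model, suppose that $A=B$ and that $\eta\mapsto E_{\eta_*}\psi(O;\eta,\eta,\alpha_0)$ has a nonzero second derivative at $\eta_*$. Let $m_0$ be any Lipschitz function that takes the value $\eta_*$ at an interior point of $\mathcal T_0$, and let $nh^{10/3}\to0$. Then there is $c>0$ such that, with probability tending to one, no solution satisfies both*
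$$|\hat\alpha-\alpha_0|\le n^{-2/5}\qquad\text{and}\qquad\|\hat m-m_0\|_{0,\infty}\le c .$$

## 5. Examples

We first compute $\kappa$ at $\alpha_0=0$. The weights then cancel in $A^{-1}B$, so we take them equal to one. Write
$$w_0=\frac{\pi}{\pi+(1-\pi)e^{-\lambda}},\qquad \Psi_0=\Psi(0,u),$$
$$H=E_\lambda\partial_u\Psi(Y,u)=-E_\lambda[Y\Psi(Y,u)]=E_\lambda[\varphi(d_Y)(Y-\lambda)^2].$$
Direct differentiation gives
$$A=(1-\pi)\begin{pmatrix}H&0\\0&\pi\end{pmatrix},\qquad B=(1-\pi)\,w_0e^{-\lambda}\begin{pmatrix}\Psi_0\\1\end{pmatrix}\begin{pmatrix}\lambda&1\end{pmatrix}.\tag{4}$$
In the PLZIP model only the upper left entries are kept.

### 5.1. The doubly semiparametric model

Here boundedness of the loss forces resonance.

**Proposition 5.1.** *Assume C1 and C2, and let $\phi$ in (1) be nonconstant. Suppose that $\varphi$ is of class $C^3$ outside a finite set, and that $s^{j+1}\varphi^{(j)}(s)$ is bounded as $s\to\infty$ for $0\le j\le3$. Then there is a nonempty open set of resonant points satisfying C4.*

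**Proof of Proposition 5.1.** Let $\lambda<1$ and $\bar\lambda=\lambda/(1-e^{-\lambda})\in(1,1.6)$. If $H>0$, then (4) shows that $A^{-1}B$ has eigenvalues $0$ and $\kappa=w_0e^{-\lambda}(\lambda\Psi_0/H+1/\pi)$. Using $E_\lambda\Psi=0$ and $\sum_{y\ge1}(y-\bar\lambda)P_\lambda(y)=0$, we get
$$\kappa-1=\frac{w_0}{H}\big\{\lambda e^{-\lambda}\Psi_0-(1-e^{-\lambda})H\big\}=-\frac{w_0(1-e^{-\lambda})}{H}\sum_{y\ge1}(y-\bar\lambda)P_\lambda(y)f_y.\tag{5}$$
For $y\ge2$, let $c_y$ be the probability weights proportional to $(y-\bar\lambda)P_\lambda(y)$. Then $H>0$ and $\kappa>1$ whenever
$$f_1>\sum_{y\ge2}c_yf_y.\tag{6}$$

Suppose that (6) fails for every $\lambda\in(0,1)$. Put $T(s)=\phi(\infty)-\phi(s)$, so that $\int_{-\infty}^uf_y\,du'=T(d_y)$ for $y\ge1$. We have $c_2\le1$, and comparison with the term $y=2$ gives $c_y\le5\lambda/(y-1)!$ for $y\ge3$. Integrating the reverse of (6) and using $d_y\ge d_2$ yields
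$$T(d_1)\le(1+4\lambda)\,T(d_2).$$
Now $d_2\ge2d_1$, $\lambda\le e^{-d_1}$, and $d_1$ ranges over $(0,\infty)$. Hence $T(s)\le(1+4e^{-s})T(2s)$ for all $s>0$. The product $\prod_j(1+4e^{-2^js})$ converges and $T(\infty)=0$, so iteration gives $T\equiv0$, a contradiction.

Thus (6) holds on a nonempty open set of $\lambda$. The values of $u$ at which some $d_y$ is an exceptional point of $\varphi$ form a locally finite set. Choose $\lambda$ satisfying (6) and avoiding these values. The decay conditions then give C4. By (5), $\kappa\in(1,\kappa_K)$ for all sufficiently small $\pi$. Both properties persist under small changes of $(\alpha_0,\eta_*)$. ∎

**Remark 5.1.** Proposition 5.1 covers the loss of [20] used in [1], for which $\varphi(s)=\exp(-\sqrt{\max(s,1/2)})$. At $\lambda=0.1$ we have $f_1\approx0.275$ and $f_2\approx0.251$, and $f_y$ decreases thereafter, so (6) holds. In this example $\kappa$ is very close to one, and the spurious wave is many bandwidths long.

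### 5.2. The PLZIP model

Let $\varphi$ be positive and of class $C^3$ on $[0,1/2)$, and zero on $[1/2,\infty)$. One example is the function $\varphi(s)=(1-2s)_+$ from the family of [21]. Take $\alpha_0=0$, so that $\pi=1/2$.

**Proposition 5.2.** *Assume C1 and C2. Let $\lambda_*\approx0.758$ be the solution in $(0,1)$ of $\lambda=(1-\lambda)(1+e^\lambda)$. At $\eta_*=\log\lambda_*$, condition C4 and the two hypotheses on $\psi$ in Theorem 4.3 hold. Every slightly larger $\eta_*$ satisfies C4 and is resonant.*

**Proof of Proposition 5.2.** For $\lambda\in[0.6,0.85]$ we have $d_1<1/2<d_y$ for all $y\ne1$. Therefore
$$\Psi(y,u)=f_1\,(\lambda e^{-\lambda}-\mathbf 1\{y=1\}),\qquad H=f_1\lambda e^{-\lambda}(1-\lambda)>0,$$
and C4 holds. By (4), $\kappa=\lambda/\{(1-\lambda)(1+e^\lambda)\}$, which is strictly increasing and equals one at $\lambda_*$.

For $\eta_*=\log\lambda_*$ and $\eta=\log\lambda$, the expectation $E_{\eta_*}\psi(O;\eta,\eta,0)$ is a smooth positive multiple of
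$$\frac{1+e^{-\lambda_*}}{1+e^\lambda}+1-e^{-\lambda_*}-\lambda_*e^{-\lambda_*}\frac{e^\lambda}\lambda .$$
This function and its first derivative vanish at $\lambda_*$. Its second derivative there is at most $1/2-(1-2/\lambda_*+2/\lambda_*^2)<0$. ∎

**Remark 5.2.** This loss meets the boundedness and identification requirements of [1]. Since $P_\lambda(y)=P_y(y)e^{-d_y}$, differentiation shows that, up to a constant,
$$G(\lambda)=\int_0^\infty\varphi(s)\sum_ye^{-s}P_y(y)\,\mathbf 1\{d_y\le s\}\,ds .$$
The sum is at most one, so $\rho$ is bounded. Also, up to a constant,
$$E_{\lambda_0}\rho(Y,u)=-\int_0^\infty\varphi(s)\sum_y\{P_{\lambda_0}(y)-e^{-s}P_y(y)\}\,\mathbf 1\{P_\lambda(y)\ge e^{-s}P_y(y)\}\,ds .$$
As in the excess mass argument of [22], each summand is largest at $\lambda=\lambda_0$. Any other minimizer must give the same value of $\phi(d_y)$ for every $y$. For $\lambda_0\in[0.6,0.85]$, the case $y=1$ leaves only one other candidate, which lies in $(1,2)$, and the case $y=2$ excludes it. The term $y=1$ also keeps the risk away from its minimum as $u\to\pm\infty$.

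Now take no linear terms, $h=n^{-1/3}$, and any Lipschitz function $e^{m_0}$ with values in $[0.6,0.85]$ that crosses $\lambda_*$ inside $\mathcal T_0$. With the E step held at the truth, the estimator is uniformly consistent by Lemma 4.1 of [1]. By Theorem 4.3, no sequence of fixed points is uniformly consistent.

## 6. Conclusions

Consistency with a fixed E step does not carry over to the fixed points of the robust EM-like algorithm without a further condition. The relevant quantity is the matrix $A^{-1}B$. At resonant points, the nonparametric rate deteriorates by a power of $n$ even when the linear coefficients are known. In the doubly semiparametric extension, such points exist for every regular bounded deviance loss.

Our examples for the PLZIP model itself use a small cutoff, and they do not include the two losses simulated in [1]. We have not proved that the term $(nh)^{-1/4}$, the worst-case exponents $\varrho(s)$ or the exponent $10/3$ are sharp. Data-driven bandwidths are not covered.

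## Appendix A

Put $N=nh$, $r_i=t_i/h$, $\delta(r)=\hat\eta(hr)-\eta_*$ and
$$\xi(r)=N^{-1}\sum_iK(r-r_i)\,\psi_*(O_i).$$
Let $q(v,v')$ be the quadratic term in the Taylor expansion of $E_{\eta_*}\psi(O;\eta_*+v,\eta_*+v',\alpha_0)$. Set
$$Q(\delta)(r)=\int K(r-r')\,q(\delta(r),\delta(r'))\,dr',\qquad A_1=E_{\eta_*}\partial_\alpha\psi .$$

Let $\mathcal F$ be the finite set of functions of $O$ consisting of the constant one and the entries of $\psi$ and of its first two derivatives at $(\eta_*,\eta_*,\alpha_0)$. With $I$ ranging over the subintervals of $[r-2,r+2]$, define
$$D(r)=\max_{k\in\mathcal F}\,\sup_I\Big|N^{-1}\sum_ik(O_i)\mathbf 1\{r_i\in I\}-|I|\,E_{\eta_*}k\Big| .$$
If $f$ is Lipschitz and supported in $[r-2,r+2]$, integration by parts gives
$$\Big|N^{-1}\sum_ik(O_i)f(r_i)-E_{\eta_*}k\int f\Big|\le D(r)\int|f'|.\tag{A.1}$$
In particular, $|\xi|+|\xi'|\le CD$. Also $D(r)\le D(\lfloor r\rfloor)+D(\lfloor r\rfloor+1)$.

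**Lemma A.1.** *Let $a(r)=\sup_{|r'-r|\le2}|\eta_0(hr')-\eta_*|$, and consider those $r$ for which $[r-2,r+2]$ lies in the rescaled design interval. Then $ED(r)^4\le C(\sigma+a(r))^4$. With probability tending to one, $D(r)\le C(a(r)+\sigma\sqrt{\log n})$ for all such $r$.*

**Proof.** We have $E[k(O)\mid t]-E_{\eta_*}k=O(|\eta_0(t)-\eta_*|)$, so it suffices to bound the centered sums. After symmetrizing and ordering the $r_i$, a sum over an interval is a difference of two partial sums with independent signs. By the inequalities of Doob and Khintchine, the conditional fourth moment of its supremum is at most a constant times the squared number of points in $[r-2,r+2]$. That square has mean $O(N^2)$, which proves the first claim.

For the second claim, apply Bernstein's inequality to the positive and negative parts of $k$, on the $O(n^4)$ intervals of length at most five with endpoints in $n^{-1}\mathbb Z$. Then bracket an arbitrary interval between two of these. ∎

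**Lemma A.2.** *For a solution, let $M(r)=\sup_{|r'-r|\le2}|\delta(r')|$ and $V(r)=D(r)+|\hat\alpha-\alpha_0|$. There is $c_0>0$ such that, wherever $M+V\le c_0$,*
$$0=\xi+A_1(\hat\alpha-\alpha_0)+\mathcal L\delta+Q(\delta)+R,\qquad |R|\le C(V^2+VM+M^3).\tag{A.2}$$

**Proof.** Fix such a point $r$. For $|r'-r|\le1$ and $|v|\le M(r)$, put
$$F(r',v)=N^{-1}\sum_iK(r'-r_i)\,\psi\big(O_i;\eta_*+v,\eta_*+\delta(r_i),\hat\alpha\big).$$
By C4 and (A.1), $\partial_vF=A+O(M+V)$ and $\partial_{r'}F=O(M+V)$. Since $F(r',\delta(r'))=0$ and $A$ is invertible, $\delta$ has Lipschitz constant $O(M+V)$ on $[r-1,r+1]$, provided $c_0$ is small.

Expand each summand of $F(r,\delta(r))$ to second order. The total remainder is $O((M+V)^3)$. The quadratic terms containing $\hat\alpha-\alpha_0$ are $O(V(M+V))$. In the other nonconstant terms, (A.1) and the Lipschitz bound allow us to replace sums by integrals, with error $O(D(M+V))$. ∎

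At a resonant point, fix a Schwartz function $\Pi$ whose Fourier transform is even, equals one near $\pm\nu_*$, and vanishes farther than $\nu_*/8$ from these points. We shall use the following fact.

**(F)** If the spectrum of $f$ lies in the support of $\widehat\Pi$, then the spectrum of $Q(f)$ lies within $\nu_*/4$ of $\{0,\pm2\nu_*\}$.

Indeed, $Q(f)$ is a linear combination of terms $f_if_j$, $f_i\,(K*f_j)$ and $K*(f_if_j)$ formed from the coordinates of $f$.

**Proof of Theorem 4.1.** Put $b=\sigma+a$. The definition of $\ell$ gives, for large $n$,
$$\ell\to\infty,\qquad \ell b\le2,\qquad \ell\varepsilon_n^2\le4,\qquad \varepsilon_n\ge b\sqrt\ell.\tag{A.3}$$
Write $\mathcal T_0=[t_0-4\theta,t_0+4\theta]$, $r_0=t_0/h$ and $J=[r_0-3\theta\ell,r_0+3\theta\ell]$. By Lemma A.1 and Markov's inequality, with probability at least $1-\epsilon/2$,
$$\int_JD^2\le C\ell b^2,\qquad \sup_JD\le Cb\,\ell^{1/4}=o(\varepsilon_n).\tag{A.4}$$
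Constants below may depend on $\epsilon$, but not on $c\in(0,1)$.

Work on this event, and suppose that a solution with $|\hat\alpha-\alpha_0|\le b$ has error at most $c\,\varepsilon_n$. Put $\Delta=2c\,\varepsilon_n$. For large $n$ we have $M,V\le\Delta$ on $J$. Hence (A.2) holds on $J$, with $|R|\le C\Delta(V+\Delta^2)$.

*Step 1: the solution is concentrated near the resonant frequency.* Let $f$ be the product of $\delta$ and a cutoff that is supported in $J$, equals one for $|r-r_0|\le2\theta\ell$, and has slope $O(1/\ell)$. Commuting the cutoff with $\mathcal L$ produces an error $O(\Delta/\ell)$ on a set of length $O(\ell)$. By (A.2)–(A.4),
$$\|\mathcal Lf\|_2\le C\sqrt\ell\,(b+\Delta^2+\Delta/\ell)\le C\ell^{-1/2}.$$
Put $\tilde f=\Pi*f$. The multiplier $(1-\widehat\Pi)(A-\widehat KB)^{-1}$ is bounded. Plancherel's identity and Young's inequality therefore give
$$\|f-\tilde f\|_2\le C\ell^{-1/2},\qquad\|\tilde f\|_\infty\le C\Delta,\qquad\|\tilde f\|_2\le C\Delta\sqrt\ell\le C.\tag{A.5}$$

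*Step 2: testing against the resonant wave.* Since $\kappa$ is a simple eigenvalue, there is a vector $e_*$ with $e_*^\top B=\kappa\,e_*^\top A$ and $e_*^\top Ae=1$. Take a smooth nonzero function $\chi\ge0$ supported in $[-\theta,\theta]$, and set
$$\zeta(r)=\chi\Big(\frac{r-r_0}\ell\Big)\cos(\nu_*r)\,e_*,\qquad Z=\int\zeta^\top\xi .$$
The function $K*\zeta-\kappa^{-1}\zeta$ is $O(1/\ell)$ and is supported on a set of length $O(\ell)$. Since $A^\top\zeta=\kappa^{-1}B^\top\zeta$,
$$\Big|\int\zeta^\top\mathcal L\delta\Big|=\Big|\int(A^\top\zeta-B^\top K*\zeta)^\top\delta\Big|\le C\Delta .$$
Integration by parts gives $\int\zeta=O(1)$, so the term in $\hat\alpha-\alpha_0$ contributes $O(\Delta)$. By (A.3) and (A.4),
$$\int|\zeta||R|\le C\Delta\,\ell\,(b+\Delta^2)\le C\Delta .$$

On the support of $\zeta$ we have $Q(\delta)=Q(f)$. By (A.5),
$$\Big|\int\zeta^\top\{Q(f)-Q(\tilde f)\}\Big|\le C\sqrt\ell\,\Delta\,\|f-\tilde f\|_2\le C\Delta .$$
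Also $\|Q(\tilde f)\|_2\le C\Delta$. The Fourier transform of $\zeta$ has $L^2$ norm $O(1)$ outside any fixed neighborhood of $\pm\nu_*$. Hence (F) gives $\int\zeta^\top Q(\tilde f)=O(\Delta)$. Inserting these bounds in (A.2), we obtain
$$|Z|\le C\,c\,\varepsilon_n.\tag{A.6}$$

*Step 3: the event (A.6) is unlikely.* The variable
$$Z=N^{-1}\sum_i(K*\zeta)(r_i)^\top\psi_*(O_i)$$
does not depend on the solution. It is a sum of i.i.d. terms of size $O(1/N)$.

Since $e_*^\top(A-B)e=1-\kappa\ne0$, equation (3) shows that $|EZ|\asymp a\ell$. It also shows that $e_*^\top\psi_*$ is not almost surely zero, so that $\operatorname{Var}Z\asymp\sigma^2\ell$. Thus $|EZ|+(\operatorname{Var}Z)^{1/2}\asymp\varepsilon_n$.

A normal variable with mean $\mu$ and standard deviation $v$ has absolute value at most $c'(|\mu|+v)$ with probability $O(c')$, uniformly in $\mu$ and $v$. By the Berry–Esseen theorem, (A.6) therefore has probability $O(c)+o(1)$. This is less than $\epsilon/2$ for small $c$ and large $n$. ∎

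**Proof of Theorem 4.2.** We work on the circle of length $L=1/h$, with the $C^1$ norm $\|\cdot\|$. Let $\bar D=\sup D$. By Lemma A.1, $\bar D$ is both $O_p(a+\sigma\sqrt{\log n})$ and $O_p((\sigma+a)L^{1/4})$.

For any small $\delta\in C^1$, write $N^{-1}$ times the left side of (2) as $\mathcal L\delta+W(\delta)$, where $W(\delta)=\xi+Q(\delta)+R(\delta)$. Then $R(0)=0$ and $\|\xi\|\le C\bar D$. On a ball of small radius $\Delta$, provided $\bar D\le1$,
$$\|R(\delta)-R(\tilde\delta)\|\le C(\bar D+\Delta^2)\,\|\delta-\tilde\delta\|.\tag{A.7}$$
For the linear and quadratic parts of $R$, this follows from (A.1), applied with $K$ and with $K'$. For the Taylor remainder, it follows because its first and second derivatives are $O(\Delta^2)$ and $O(\Delta)$.

To prove (b), note that $(A-\widehat KB)^{-1}-A^{-1}$ and its derivative are square integrable. It is therefore the Fourier transform of an integrable function, and $\mathcal L^{-1}$ is bounded uniformly in $L$. With probability tending to one, $\delta\mapsto-\mathcal L^{-1}W(\delta)$ is a contraction of a ball of radius $C\bar D$. Its fixed point is the required solution.

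To prove (a), write $\mathcal L^{-1}=T_1+T_2$, where $T_1$ has multiplier $\widehat\Pi\,(A-\widehat KB)^{-1}$. The preceding argument gives $\|T_2\|\le C$. By the condition on the sine, the frequencies of the circle stay at distance at least $c/L$ from $\pm\nu_*$. At the $j$th nearest frequency, the multiplier of $T_1$ is therefore $O(L/j)$. The Cauchy–Schwarz inequality and Parseval's identity give $\|T_1\|\le CL$.

Under the assumptions of (a), $\varepsilon_n=L(n^{-1/2}+a)$ for large $n$. We claim that
$$\|T_1\xi\|=O_p(\varepsilon_n).$$
The mean of $\xi$ contributes $O(La)$. For the centered part, split the frequencies on each side of $\pm\nu_*$ into blocks with $j\asymp2^i$. At a fixed $r$, one block is an average of $n$ centered i.i.d. variables, bounded by $CL$ and with variance at most $CL^22^{-i}$. Since $2^i\le Cn$, its fourth moment is at most $CL^4n^{-2}2^{-2i}$.

By Nikolskii's inequality, the supremum of a trigonometric polynomial with $k$ consecutive frequencies is at most $Ck^{1/4}$ times its normalized $L^4$ norm. The expected supremum of the block is thus $O(Ln^{-1/2}2^{-i/4})$, which is summable in $i$. The same bound holds for the derivative, since the frequencies are bounded. This proves the claim.

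Choose $\Delta=C_0\varepsilon_n$ so that $\|T_1\xi\|\le\Delta/2$ with probability as close to one as desired. Put $\Delta_2=C_1(\bar D+\Delta^2)$. The assumptions give $L\Delta^2\to0$, $L\Delta_2=o_p(1)$ and $\Delta_2=o_p(\Delta)$.

Consider the pairs $(\delta_1,\delta_2)$ with $\|\delta_1\|\le\Delta$ and $\|\delta_2\|\le\Delta_2$, where the spectrum of $\delta_1$ lies in the support of $\widehat\Pi$. With $\delta=\delta_1+\delta_2$, define the map
$$(\delta_1,\delta_2)\longmapsto\big(-T_1W(\delta),\,-T_2W(\delta)\big).$$
By (F), $T_1Q(\delta_1)=0$. Together with (A.7), this gives
$$\|T_1W\|\le\Delta/2+CL\Delta\Delta_2,\qquad\|T_2W\|\le C(\bar D+\Delta^2).$$
The set of pairs is therefore mapped into itself when $C_1$ and $n$ are large.

If two pairs differ by $s_1$ and $s_2$ in norm, their images differ by at most $CL(\Delta_2s_1+\Delta s_2)$ and $C\Delta(s_1+s_2)$. In the norm $\|\delta_1\|+\sqrt L\,\|\delta_2\|$, the map has Lipschitz constant $O(L\Delta_2+\sqrt L\,\Delta)=o_p(1)$. Its fixed point satisfies $\mathcal L\delta+W(\delta)=0$ and $\|\delta\|\le2\Delta$. ∎

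**Proof of Theorem 4.3.** Here $\delta$ is scalar, $\mathcal L\delta=A(\delta-K*\delta)$, and
$$Q(\delta)=q_1\delta^2+q_2\,\delta\,(K*\delta)+q_3\,K*\delta^2 .$$
By hypothesis $q_0=q_1+q_2+q_3\ne0$. Changing the sign of $\psi$ if necessary, assume that $q_0>0$.

In this proof $\ell$ denotes any sequence with
$$N^{1/7}\ll\ell\ll\min\{N,\ n^{-1/5}/h\}.\tag{A.8}$$
Such sequences exist because $N\to\infty$ and $nh^{10/3}\to0$.

Let $m_0(t_0)=\eta_*$, with $t_0$ interior to $\mathcal T_0$. Given a small $c>0$, choose $\theta$ so that $[t_0-2\theta,t_0+2\theta]\subset\mathcal T_0$ and $|m_0-\eta_*|\le c$ there. Put $r_0=t_0/h$, $J=[r_0-\theta/h,r_0+\theta/h]$, and
$$\zeta(r)=\frac1{\cosh((r-r_0)/\ell)},\qquad\|f\|_\zeta^2=\int_J\zeta f^2,\qquad Z=\int_J\zeta\,\xi .$$
The values of $\zeta$ at points a bounded distance apart are comparable, and $|K*\zeta-\zeta|\le C\ell^{-2}\zeta$. At the ends of $J$ we have $\zeta=o(\ell^{-3})$. The translations and convolutions of bounded functions used below therefore create only boundary terms of size $o(\ell^{-3})$.

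Suppose that a solution satisfies both inequalities of the theorem. On the event of Lemma A.1, $M+V\le Cc$ on $J$ and within any bounded distance of it, for large $n$. If $c$ is small, (A.2) applies and gives
$$|\delta-K*\delta|\le C(V+M^2).\tag{A.9}$$
Taking local suprema in (A.9), we find
$$M(r)\le C\Big(\int_{r-3}^{r+3}\delta^2\Big)^{1/2}+C\sum_\pm\{V(r\pm2)+c\,M(r\pm2)\}.$$
For small $c$, the last term can be absorbed after squaring and integrating. Hence
$$\|M\|_\zeta^2\le C\big(\|\delta\|_\zeta^2+\|V\|_\zeta^2+\ell^{-3}\big).\tag{A.10}$$

Now integrate (A.2) against $\zeta$ over $J$. Moving the convolution onto $\zeta$ shows that
$$\int_J\zeta\,\mathcal L\delta=O\big(\ell^{-3/2}\|\delta\|_\zeta+\ell^{-3}\big).$$
The same operation on the $q_3$ term, together with (A.9) for the $q_2$ term, gives
$$\int_J\zeta\,\{Q(\delta)+R\}=(q_0+o(1))\|\delta\|_\zeta^2+O\big(\|V\|_\zeta^2+\|V\|_\zeta\|M\|_\zeta+c\|M\|_\zeta^2+\ell^{-3}\big).$$
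The implied constants do not depend on $c$. By (A.10) and Young's inequality, the positive term $q_0\|\delta\|_\zeta^2$ absorbs every error involving $\delta$ when $c$ is small. We conclude that
$$Z\le C\big(\ell^{-3}+\|D\|_\zeta^2+\ell\,n^{-2/5}\big).\tag{A.11}$$
Neither side of (A.11) depends on the solution.

Since $m_0$ is Lipschitz, Lemma A.1 gives $E\|D\|_\zeta^2\le C\ell(\sigma^2+h^2\ell^2)$. By (A.8), the right side of (A.11) is $o_p(\sigma\sqrt\ell)$. Since $A=B$, equation (3) gives $EZ=O(h^2\ell^3)=o(\sigma\sqrt\ell)$.

Moreover $\operatorname{Var}Z\sim2\sigma^2\ell\,E_{\eta_*}\psi_*^2$. The last expectation is positive. Otherwise $\omega_1\Psi$ would vanish almost surely, and the identity $E_\lambda\partial_u\Psi=-E_\lambda[Y\Psi]$ would give $A=0$.

Finally, fix $k$ and choose sequences $\ell_1\ll\dots\ll\ell_k$ satisfying (A.8), with corresponding variables $Z_1,\dots,Z_k$. For $i<j$, the correlation of $Z_i$ and $Z_j$ is $O(\sqrt{\ell_i/\ell_j})\to0$. By Lindeberg's theorem, the standardized vector converges to $k$ independent standard normal variables.

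A solution requires (A.11) at all $k$ scales, and the probability of that event has upper limit at most $2^{-k}$. The constant $c$ does not depend on $k$, so letting $k\to\infty$ completes the proof. ∎
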